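# A SHORT PROOF OF THE ERROR BOUND AT A COMMON SOLUTION FOR STRONGLY MONOTONE MIXED PARAMETRIC VECTOR QUASI-EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the error bound of Duy, Hien and Tam (2022) for strongly monotone mixed parametric vector quasi-equilibrium problems from one chain of inequalities. We keep their symmetry condition on the constraints and need no continuity, convexity or compactness. We assume that the constraint set at the reference solution contains a common solution of the component problems. This covers the case treated in the original proof, where the reference solution is itself a common solution. The printed statement allows the common solution to lie anywhere, and an example shows that it is false in that generality. We also give a short proof of the gap function property for convex data.

**Keywords:** *Common solution, error bound, regularized gap function, strong monotonicity, vector quasi-equilibrium problem.*

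## 1. Introduction and preliminaries

For a variational inequality with operator $h$ on a closed convex set $C$, the function

$$x\mapsto\sup_{y\in C}\{\langle h(x),x-y\rangle-\theta\|x-y\|^2\}$$

goes back to Auslender (1976) when $\theta=0$ and to Fukushima (1992) when $\theta>0$. If $h$ is strongly monotone with modulus greater than $\theta$, substituting the solution for $y$ gives an error bound (Taji *et al.* (1993), Yamashita and Fukushima (1997)). Related bounds were obtained for equilibria by Mastroeni (2003), for quasi-equilibria by Bigi and Passacantando (2016), and for vector problems by Sun and Chai (2014), Charitha *et al.* (2015), Khan and Chen (2015) and Zhang *et al.* (2015). Our subject is the bound of Duy *et al.* (2022, Theorem 2), whose setting is as follows.

Let $A\subset\mathbb R^n$ be nonempty, let $\Gamma$ be a set of parameters, and let $K:A\times\Gamma\to2^A$. For $i=1,\dots,m$, consider maps $H_i:A\times A\to\mathbb R$, $T_i:\Gamma\times A\to\mathbb R^n$ and $\kappa:A\times A\to\mathbb R^n$ with

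$$H_i(x,x)=0,\qquad \kappa(x,y)=-\kappa(y,x)\qquad(x,y\in A).$$

Every statement concerns one parameter at a time. We therefore fix an arbitrary $\gamma\in\Gamma$ and write $K(x)$ and $T_i(x)$ for $K(x,\gamma)$ and $T_i(\gamma,x)$. Put

$$f_i(x,y)=H_i(x,y)+\langle T_i(x),\kappa(y,x)\rangle,\qquad f=\max_{1\le i\le m}f_i,$$

and note that $f(x,x)=0$. The problem $(\mathrm{MPVQEP})_\gamma$ asks for $x\in K(x)$ such that $(f_1(x,y),\dots,f_m(x,y))\notin-\operatorname{int}\mathbb R^m_+$ for every $y\in K(x)$. Equivalently,

$$x\in K(x)\quad\text{and}\quad f(x,y)\ge0\quad\text{for all }y\in K(x).\tag{1}$$

Let $S$ be its solution set. We call $z$ a *common solution* if $z\in K(z)$ and $f_i(z,y)\ge0$ for all $y\in K(z)$ and all $i$. Every common solution belongs to $S$.

Duy *et al.* (2022) state their bound for an arbitrary $x_0\in S$, assuming that a common solution exists. Their proof begins by taking $x_0$ to be that common solution. This is an additional hypothesis, and without it the bound can fail (Example 2). We assume that **$K(x_0)$ contains a common solution**, and deduce that this solution is $x_0$. Our assumption holds in each of the following cases:

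(a) $x_0$ is a common solution, as in the original proof (this is automatic when $m=1$);

(b) $K$ is constant and a common solution exists.

The substitution of the solution for $y$ is the classical idea recalled above, and scalarization by the extreme component is already present in the vector literature cited. The simplification is to add $f_i(x,z)$ and $f_i(z,x)$ before looking at the gap function. The resulting estimate is uniform in $i$, and it both identifies $x_0$ and gives the error bound.

We use the following monotonicity notions.

**Definition 1.** (See Mastroeni (2003) and Duy *et al.* (2022))

(i) $H_i$ is *strongly monotone* with modulus $\alpha_i>0$ if

$$H_i(x,y)+H_i(y,x)\le-\alpha_i\|x-y\|^2\qquad(x,y\in A).$$

(ii) $T_i$ is *$\kappa$-strongly monotone* with modulus $\mu_i>0$ if

$$\langle T_i(x)-T_i(y),\kappa(x,y)\rangle\ge\mu_i\|x-y\|^2\qquad(x,y\in A).$$

## 2. The regularized gap function and the error bound for $(\mathrm{MPVQEP})_\gamma$

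**Definition 2.** A function $p$ is a *gap function* for $(\mathrm{MPVQEP})_\gamma$ if, on the set $\{x\in A:x\in K(x)\}$, it is nonnegative and vanishes exactly at the points of $S$.

For $\theta>0$, define

$$\Omega_\theta(x)=\sup_{y\in K(x)}\{-f(x,y)-\theta\|x-y\|^2\}.\tag{2}$$

**Remark 1.** Since $-f(x,y)=\min_i\{-H_i(x,y)+\langle T_i(x),\kappa(x,y)\rangle\}$, this is the function $\Omega_\theta(\gamma,x)$ of Duy *et al.* (2022). They take $A$ closed and convex, $H_i$, $T_i$ and $\kappa$ continuous, and $K(x)$ compact. The supremum is then a finite maximum whenever $K(x)\ne\emptyset$. We allow the value $+\infty$.

We first recover their Theorem 1 by the standard segment argument for scalar problems (see, for example, Alshahrani (2026, Proposition 3.1)). The error bound does not depend on it.

**Theorem 1.** *Suppose that $A$ and the values of $K$ are convex, and that $H_i(x,\cdot)$ and $\langle T_i(x),\kappa(\cdot,x)\rangle$ are convex for all $i$ and $x\in A$. Then $\Omega_\theta$ is a gap function for every $\theta>0$.*

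*Proof.* Let $x\in K(x)$. If $x\in S$, all terms in (2) are nonpositive and the term $y=x$ is zero, so $\Omega_\theta(x)=0$. If $x\notin S$, choose $y\in K(x)$ with $f(x,y)<0$. The function $f(x,\cdot)$ is a maximum of convex functions and vanishes at $x$. Hence the point $x+t(y-x)\in K(x)$ gives

$$\Omega_\theta(x)\ge-tf(x,y)-\theta t^2\|x-y\|^2>0$$

for small $t\in(0,1)$. □

We now turn to the main result.

**Theorem 2.** *For each $i$, let $H_i$ be strongly monotone with modulus $\alpha_i$ and let $T_i$ be $\kappa$-strongly monotone with modulus $\mu_i$. Let $0<\theta<\sigma\le\min_i(\alpha_i+\mu_i)$. Suppose that $x_0\in S$ satisfies:*

(i) *$x_0\in K(x)$ for every $x\in K(x_0)$;*

(ii) *$K(x_0)$ contains a common solution $z$.*

*Then $z=x_0$, and for every $x\in K(x_0)$,*

$$\|x-x_0\|\le\sqrt{\frac{\Omega_\theta(x)}{\sigma-\theta}}.\tag{3}$$

The choice $\sigma=\min_i\alpha_i+\min_i\mu_i$ gives the bound of Duy *et al.* (2022).

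*Proof.* For every $x\in K(z)$ and every $i$, we have $f_i(z,x)\ge0$, so

$$\begin{aligned}f_i(x,z)&\le f_i(x,z)+f_i(z,x)\\&=H_i(x,z)+H_i(z,x)-\langle T_i(x)-T_i(z),\kappa(x,z)\rangle\le-\sigma\|x-z\|^2.\end{aligned}\tag{4}$$

Since $z\in K(x_0)$, and hence $x_0\in K(z)$, (1) and (4) give $0\le f(x_0,z)\le-\sigma\|x_0-z\|^2$. Thus $z=x_0$. For $x\in K(x_0)$, condition (i) permits $y=x_0$ in (2), and (4) yields $\Omega_\theta(x)\ge(\sigma-\theta)\|x-x_0\|^2$. □

**Remark 2.** In case (a), which is the case proved by Duy *et al.* (2022), the whole argument is (4) with $z=x_0$, followed by the substitution $y=x_0$. It replaces their steps (10)–(15), which select a minimizing index, write three separate inequalities for that index and then recombine them.

The next example shows that (3) can be an equality.

**Example 1.** Take $n=m=1$, $A=K(x)=[0,1]$, $\kappa(y,x)=y-x$, $H_1(x,y)=x(y-x)$, $T_1(x)=x$ and $\theta=1$. Then $\alpha_1=\mu_1=1$ and $f(x,y)=2x(y-x)$, so Theorem 2 applies with $x_0=0$ and $\sigma=2$. Here

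$$\Omega_1(x)=\max_{y\in[0,1]}(x^2-y^2)=x^2,$$

so both sides of (3) equal $x$.

We next show that (ii) cannot be replaced by the mere existence of a common solution.

**Example 2.** Take $n=1$, $m=2$, a one-point set $\Gamma$, $A=[0,2]$, $\theta=1$, $\kappa(y,x)=y-x$, and

$$H_1(x,y)=H_2(x,y)=x(y-x),\qquad T_1(x)=x,\qquad T_2(x)=x-2,$$

$$K(x)=\{y\in[0,2]:2x-y\le2,\ 2y-x\le2\}.$$

The functions are continuous, $H_i(x,\cdot)$ and $\kappa(\cdot,x)$ are affine, and $\alpha_i=\mu_i=1$. Each $K(x)$ is a compact interval containing $x$, and $y\in K(x)$ if and only if $x\in K(y)$. Since $K(2)=\{2\}$, the point $2$ is a common solution. Moreover,

$$f_1(x,y)=2x(y-x),\qquad f_2(x,y)=2(x-1)(y-x).$$

Thus $f_1(0,\cdot)=0$ and $f_2(1,\cdot)=0$, so $0$ and $1$ belong to $S$.

All the printed hypotheses of Duy *et al.* (2022, Theorem 2) therefore hold with $x_0=0$. However, $x=1$ lies in $K(0)=[0,1]$, and $\Omega_1(1)=0$ by Theorem 1. The printed bound would read $1\le0$.

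**Remark 3.** Every instance of the printed hypotheses that violates (ii) leads to a counterexample. Put $C=K(x_0)$ and redefine $K(x)=C$ for $x\in C$. The printed hypotheses persist, because the given common solution lies outside $C$.

The inequality of Fan (1972) implies the following: if $C$ is nonempty, compact and convex, and $g:C\times C\to\mathbb R$ is continuous, convex in its second variable and zero on the diagonal, then $g(w,\cdot)\ge0$ on $C$ for some $w\in C$. Applied to $f_i$, it gives $w_i\in C$ with $f_i(w_i,\cdot)\ge0$ on $C$. For the modified problem we then have $\Omega_\theta(w_i)=0$. If the bound held for that problem, every $w_i$ would equal $x_0$. Then $x_0$ would be a common solution, contrary to the failure of (ii).

Consequently (ii) cannot be weakened without further information about $K(x)$ at the other points $x\in K(x_0)$.

## 3. Conclusions

For strongly monotone data satisfying conditions (i) and (ii), the error bound for $(\mathrm{MPVQEP})_\gamma$ follows from the single estimate (4). Theorem 2 contains everything established by the original proof of the bound, and permits the constant $\min_i(\alpha_i+\mu_i)$ in place of $\min_i\alpha_i+\min_i\mu_i$. Its only added restriction relative to the printed statement is the location of the common solution. Example 2 and Remark 3 show why that restriction is needed.
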